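# Orbital Mechanics Meets Spanning Aggregation over Satellite Constellations: Temporal Trees, Critical Deadlines, and the Energy–Latency Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated learning over a satellite constellation can aggregate and dispatch models along a spanning tree of laser links. We determine how much transmission energy is saved when the links may be used at different times before a deadline $D$, so that orbital motion carries the models between transmissions. Consider $N$ satellites placed independently and uniformly in a shell of inclination $\iota$, with link energy proportional to squared distance. The minimum energy has three regimes. It is of order $1/(1+D\sqrt N)$ below half an orbit, $N^{-2/3}$ between half an orbit and $1/(2-2\cos\iota)$ orbits, and $N^{-1}$ beyond that. Away from the two critical deadlines, these bounds are tight up to constant factors over all roots, trees and schedules. They extend to every path-loss exponent greater than one. In particular, even an optimal snapshot tree spends a factor of order $N$ more than is needed with a bounded wait. We also prove deterministic bounds for every balanced Walker constellation, where any fixed wait longer than half an orbit saves a factor of order at least $\sqrt N$.

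**Index Terms**—Low Earth orbit satellites, Federated learning, Minimum spanning tree, Temporal graphs, Scaling laws.

## I. Introduction

Low Earth orbit satellites gather more data than they can conveniently download. Federated learning lets them train a shared model by exchanging updates instead. Each round requires an *aggregation*, which brings a weighted sum of the updates to one satellite, and a *dispatch*, which returns the new model to all of them. With inter-satellite laser links, both operations can take place in orbit.

### A. Motivation and Dimensions of the Analysis

*1) Motivation and Related Work:* Nadimi *et al.* [1] introduced Fed-Span, which performs these operations over spanning trees and forests chosen to balance energy, latency and learning performance. Their optimizer seeks a stationary point of a non-convex program, and every link of a tree must persist throughout the operation. Recent topology designs use links that remain feasible over a whole orbit [2], or consider gathering deadlines far shorter than an orbit [3]. These works leave a basic question open: *What is the least energy with which a constellation can aggregate within a given deadline?*

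For static random nodes, the benchmark is the power-weighted minimum spanning tree (MST) [4]. Balister *et al.* [5] analyzed the extra energy caused by a latency constraint, but no wait takes a static network below the MST cost. Mobility can replace transmission, as Grossglauser and Tse showed for throughput [6], and Jacquet *et al.* [7] bounded the speed of information among randomly moving nodes. Minimum-weight trees in general temporal graphs are hard to compute [8]. Sharp reachability thresholds are known when contact times are independent [9].

Satellite contacts are periodic and strongly dependent, since two angles determine a satellite's entire trajectory within a shell. This leads to a second question: *How long must the constellation wait before its motion can replace long links?*

*2) Dimensions of the Analysis:* Three features of an inclined shell determine the answers.

**(Dimension 1) Crossings:** Ascending and descending satellites pass each other at distances of order $1/N$, although their typical spacing is $N^{-1/2}$.

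**(Dimension 2) Rims:** Satellites crowd near the two extreme latitudes, where their spacing falls to $N^{-2/3}$.

**(Dimension 3) Shear:** Longitude advances faster at high latitudes. A model can therefore overtake satellites, or fall behind them, by changing carriers.

### B. Overview and Summary of Contributions

- We determine the optimal energy of a random shell up to constant factors and locate both critical deadlines exactly (Theorem 1).
- We show that a bounded number of clusters reaches the lowest energy order within any fixed positive deadline (Corollary 1).
- We prove lower bounds and polynomial energy savings for every balanced Walker shell, without randomness (Theorem 2).

## II. System Model

We describe the orbits in Sec. II-A, their crossings in Sec. II-B, and the aggregation problem in Sec. II-C. Positive constants $c,C$ may depend on fixed parameters, but not on $N$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

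### A. Modeling of the Orbital Shell

Scale the shell to the unit sphere and the orbital period to $2\pi$. Fix an inclination $0<\iota<\pi/2$, and put $\kappa=\cos\iota$ and $\sigma=\sin\iota$. Retrograde shells are mirror images of these.

A satellite occupies a *slot* $z=(\Omega,u)\in\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$. At time $t$, its *argument* is $v=u+t$ and its position in $\mathbb C\times\mathbb R$ is
$$x_z(t)=\big(e^{i\Omega}(\cos v+i\kappa\sin v),\ \sigma\sin v\big).\tag{1}$$

Let $\lambda(v)$ be the continuous phase of $\cos v+i\kappa\sin v$ with $\lambda(0)=0$. Then
$$\lambda(\pi-v)=\pi-\lambda(v),\qquad \lambda'(v)=\frac{\kappa}{1-\sigma^2\sin^2v}.$$
The derivative $\lambda'$ increases from $\kappa$ to $1/\kappa$ on $[0,\pi/2]$, and $\lambda''$ vanishes only on $\frac\pi2\mathbb Z$.

The *longitude* $L=\Omega+\lambda(v)$ and the *height* $y=\arcsin(\sin v)$ satisfy
$$|\dot y|=1,\qquad \dot L=\lambda'(y).\tag{2}$$
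The orbits fill a band whose boundary circles $y=\pm\pi/2$ we call the *rims*. Distances in the band are comparable to $|\Delta L|+|\Delta\sin y|$.

A *random shell* has $N$ independent uniform slots, as in coverage analyses of inclined constellations [10]. At a fixed time, $(L,y)$ is uniform. Hence the probability $p(x,\rho)$ that a given satellite is within distance $\rho\le1$ of a point $x$ of the band satisfies
$$c\rho^2\le p(x,\rho)\le C\rho^{3/2}.\tag{3}$$
Its order is $\rho^{3/2}$ on the rims, and $\rho^2$ in any fixed zone $|y|\le\beta<\pi/2$.

A *Walker shell* has as its slots a coset of a subgroup $\Lambda\subset\mathbb T^2$ of order $N$. It is *balanced* if distinct slots are at least $c_0N^{-1/2}$ apart, for a fixed $c_0>0$. Every point of $\mathbb T^2$ is then within $O(N^{-1/2})$ of an occupied slot. This class includes all Walker delta patterns [11] with comparable numbers of planes and satellites per plane, whatever their phasing.

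### B. Modeling of Crossings

By (1), a slot $z$ with current argument $v$ has the same position as the slot $z+\gamma(v)$, where
$$\gamma(v)=(2\lambda(v)-\pi,\ \pi-2v),\qquad \gamma(\pi-v)=-\gamma(v).$$
The second slot has argument $\pi-v$, so its height moves in the opposite direction. For an arc $I$ of length less than $\pi$ and for $\delta<\pi$, define the strip
$$S(I,\delta)=\{\gamma(v)+(s,0):v\in I,\ |s|\le\delta\}.\tag{4}$$
Its area is $4\delta|I|$. A satellite in $z+S(I,\delta)$ passes within distance $\delta$ of $z$ while the argument of $z$ lies in $I$.

We also use the classical closest-approach formula (cf. [12]). If two slots differ by $(a,b)$ and have mean argument $\bar v$, expanding (1) gives their squared distance as
$$4\Big(\kappa\sin\tfrac a2\cos\tfrac b2+\cos\tfrac a2\sin\tfrac b2\Big)^2+4\sigma^2\sin^2\tfrac a2\cos^2\bar v.\tag{5}$$

### C. Temporal Spanning Trees

A *transfer* sends a model from one satellite to another at a chosen instant. Over distance $\ell$ it costs energy $\ell^\alpha$, where $\alpha>1$. A *journey* is the route of a copy of the model, consisting of transfers and of free rides on satellites. A satellite holding a copy is *informed*.

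A dispatch with deadline $D$ is a set of transfers in $[0,D]$ that provides a journey from a root to every satellite. Keeping only the first delivery to each satellite yields a *temporal spanning tree* of no greater energy. Let $E_N(D)$ be the minimum energy over all roots and dispatches. It is nonincreasing in $D$, and $E_N(0)$ is the snapshot MST cost.

Aggregation is the time reversal of dispatch. The map $(\Omega,u)\mapsto(-\Omega,-u-D)$ reverses the motion on $[0,D]$ up to a rotation, and it preserves both shell models. All our results therefore hold for both operations.

**Remark 1 (Scope of the Model).** The free-space link budget of [1], with power adjusted to maintain a fixed rate, gives $\alpha=2$. We count transmission energy only. We neglect pointing and acquisition costs, and treat transmission and propagation as instantaneous on the orbital time scale. The root receives the exact weighted sum, so waiting affects learning only through elapsed time, for example through data drift.

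## III. The Energy–Latency Law

Define
$$D_*=\frac{\pi}{1-\cos\iota}.$$
We write $X_N\asymp a_N$ if, for every $p<1$, there are $c,C>0$ such that $\Pr(ca_N\le X_N\le Ca_N)\ge p$ for all large $N$. The upper bound alone is written $X_N=O_P(a_N)$.

**Theorem 1 (Optimal Energy of a Random Shell).** *Fix $\iota$, $\alpha>1$ and $\eta>0$. With constants independent of $D$,*
$$E_N(D)\asymp\begin{cases}\dfrac{N^{-(\alpha-1)/2}}{D+N^{-1/2}},&0\le D\le\pi-\eta,\\[3mm] N^{-2(\alpha-1)/3},&\pi+\eta\le D\le D_*-\eta,\\[1mm] N^{-(\alpha-1)},&D\ge D_*+\eta.\end{cases}$$

*Proof:* See Appendix F.

**Remark 2 (Interpretation of Theorem 1).** Take $\alpha=2$. The snapshot MST has energy of order one. Once $D$ exceeds $N^{-1/2}$, the optimal energy falls in inverse proportion to the deadline. At half an orbit it drops from $N^{-1/2}$ to $N^{-2/3}$, because a rim can then supply every longitude. At $D_*$ it drops to $N^{-1}$, because shear alone suffices. Further waiting saves at most a constant factor.

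For inclinations of $45^\circ$, $53^\circ$ and $70^\circ$, the deadline $D_*$ equals about $1.71$, $1.26$ and $0.76$ orbital periods, respectively.

The local rounds of [1] use forests with several roots. Our methods also apply to each such operation.

**Corollary 1 (Energy of Spanning Forests).** *For every fixed $D>0$ there is a constant $K$ such that, in a random shell, the minimum energy with $K$ freely chosen roots is $\asymp N^{1-\alpha}$. For $D=0$ and any fixed number of roots, it is $\asymp N^{1-\alpha/2}$.*

*Proof:* See Appendix F.

**Theorem 2 (Bounds for Every Balanced Walker Shell).** *Let $\alpha=2$ and fix $\eta,\chi>0$. For large $N$, every balanced Walker shell satisfies the following.*

1. *If $D\le\pi-\eta$, then $E_N(D)\ge c/(1+D\sqrt N)$, and every dispatch has a transfer of length at least $cN^{-1/2}$.*
2. *If $D\ge\eta$, then $E_N(D)\le CN^{-1/3+2\chi}$. If $D\ge\pi+\eta$, then $E_N(D)\le CN^{-1/2}$.*
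3. *If $D\ge D_*+\eta$, some dispatch uses only transfers of length at most $N^{-2/3+\chi}$.*

*Proof:* See Appendix G.

## IV. Network Formation and Its Limits

Our schedules combine four operations, described in Secs. IV-A to IV-D. Sec. IV-E gives the estimate behind the lower bounds.

Put $\delta_N=N^{-1}\log^{12}N$ for a random shell. For a balanced Walker shell, put $\delta_N=N^{-2/3+\chi}$, where we may assume $\chi\le1/24$. A transfer is *short* if its length is at most $\delta_N$. Propositions 2 and 3 hold w.h.p. for random shells and for all sufficiently large balanced Walker shells.

### A. Backbone Formation

For short deadlines, we inform a sparse set of orbital rings at time zero. The other satellites receive the model at crossings.

**Proposition 1 (Backbone).** *In a random shell, for $0\le D\le1$,*
$$\mathbb E\,E_N(D)\le \frac{CN^{-(\alpha-1)/2}}{D+N^{-1/2}}.$$

*Proof:* See Appendix A.

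### B. Steering

A transfer at a crossing reverses the sign of $\dot y$ in (2). Repeated transfers thus control the height of the model and, through it, the longitude.

**Proposition 2 (Steering).** *Fix $\eta,\varepsilon>0$. Suppose that at time zero either*

- *(a) every point of the circle $u=\pi/2$ is within $o(1)$ of an informed slot, or*
- *(b) some informed slot is within $o(1)$ of $(0,0)$.*

*Then journeys with $O(1)$ short transfers inform an $\varepsilon$-dense subset of $\mathbb T^2$, by time $\pi+\eta$ in case (a) and by time $D_*+\eta$ in case (b).*

*Proof:* See Appendix B.

### C. Landing

Steering brings a copy near every slot. Landing delivers it to a specified satellite.

**Proposition 3 (Landing).** *For every $\eta\in(0,1)$ there is $\varepsilon>0$ with the following property, for each fixed $t_0$. If the informed slots are $\varepsilon$-dense at time $t_0$, every satellite can be reached during $[t_0,t_0+\eta]$ with $O(\log N)$ short transfers. In a balanced Walker shell, $O(1)$ suffice.*

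*Proof:* See Appendix C.

### D. Sharing

Making the journeys share transfers removes the logarithms from the total energy.

**Proposition 4 (Sharing).** *In a random shell, suppose that w.h.p. every satellite can be reached from the roots by a fixed time $t_0$ with $O(\log N)$ short transfers. For every fixed $\eta\in(0,1)$, all satellites can then be reached by time $t_0+2\eta$ with total energy $O_P(N^{1-\alpha})$.*

*Proof:* See Appendix D.

### E. The Cost of Outrunning the Orbits

To cover distance cheaply by transmission, a journey would need many very small transfers. The next result limits their number.

**Proposition 5 (Transfer Count).** *Let $(r,Z)$ be either $(N^{-2/3},\text{the band})$ or $(N^{-1/2},\{|y|\le\beta\})$, with $\beta<\pi/2$ fixed. For each $A\ge1$ there is $c>0$ such that, for any point $x$ and $s\in[r,1]$, a random shell has the following property with probability at least $1-e^{-s/r}$.*

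*Consider any journey through distinct satellites that stays in $Z$, takes place within $[0,As]$, and ends within distance $As$ of $x$. If its transfers have total length $W\ge s$, their number is at most $W/(cr)$. Consequently, one has length at least $cr$, and their energy is at least $s(cr)^{\alpha-1}$.*

*For the second choice of $(r,Z)$, the property holds in every balanced Walker shell.*

*Proof:* See Appendix E.

## V. Conclusion and Future Work

We determined the order of the optimal aggregation energy in a random inclined shell and found two deadlines at which its exponent changes. We have not determined the behavior within $o(1)$ of these deadlines. For Walker shells, the upper bounds establish polynomial savings, but we have not proved their exponents optimal. Other open directions are shells with several inclinations and models that charge for link acquisition.

## Appendix A: Proof of Proposition 1

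Fix a satellite, $n$ other satellites, and a time window of length $\tau\le1$. Let $\ell$ be the closest approach of the first satellite to any of the others during that window. By (4),
$$\Pr(\ell>\delta)\le e^{-n\tau\delta/\pi^2},\qquad \mathbb E\,\ell^\alpha\le C(n\tau)^{-\alpha}.\tag{6}$$

Put $r=N^{-1/2}$. In $\mathbb T^2$, draw the circle $u=0$ and $O(1/(D+r))$ circles $\Omega=\text{const}$ with gaps at most $\kappa\max(D,r)$. Place $O(1/(r(D+r)))$ waypoints along them, including their intersections, with spacing at most $r$.

The *hub* of a waypoint is the satellite whose slot is nearest to it. This distance has $\alpha$-th moment $O(r^\alpha)$. At time zero, link the hubs of adjacent waypoints and take one hub as the root. Since (1) is Lipschitz in $z$, the expected energy is $O(r^{\alpha-1}/(D+r))$.

If $D\le r$, each satellite receives the model at time zero from the hub of its nearest waypoint. This costs $O(Nr^\alpha)$ in expectation, as required.

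If $D>r$, put $n_0=\lceil1/(rD)\rceil$. During $[0,D/2]$, the first coordinate of the crossing slot $z+\gamma(u+t)$ advances by at least $\kappa D$. That slot therefore comes within $r$ of a waypoint. Each of the first $n_0$ satellites receives the model from the corresponding hub at that moment, at expected cost $O(r^\alpha)$.

After time $D/2$, use consecutive windows of lengths $D/(4j^2)$, $j\ge1$. In window $j$, each satellite with index in $(2^{j-1}n_0,2^jn_0]$ receives the model at its closest approach to the first $2^{j-1}n_0$ satellites. By (6), the expected total is at most
$$Cn_0r^\alpha\sum_{j\ge1}2^{j(1-\alpha)}j^{2\alpha}=O(r^{\alpha-1}/D).\qquad\blacksquare$$

## Appendix B: Proof of Proposition 2

First allow the height to remain constant, as well as to move at unit speed, with $\dot L=\lambda'(y)$ throughout. We claim that every position $(L_1,y_1)$ is then reachable at time $\pi$ in case (a), and at time $D_*$ in case (b).

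In case (a), wait on the upper rim and then descend to $y_1$. The starting longitude is free, so every $L_1$ is attained.

In case (b), assume $y_1\ge0$ by symmetry. Rise to a height $\beta\in[0,\pi/2]$, wait, and move to $y_1$, arriving at time $D_*$. This is possible because $D_*\ge\pi$. The advance in longitude is continuous in $\beta$. Its values at $\beta=0$ and $\beta=\pi/2$ are
$$\kappa(D_*-y_1)+\lambda(y_1)\quad\text{and}\quad\pi-\lambda(y_1)+\frac{D_*-\pi+y_1}{\kappa}.$$
Their difference is $2\pi+(\kappa+1/\kappa)y_1-2\lambda(y_1)$. This is at least $2\pi$ because $\lambda(y_1)\le y_1$, which proves the claim.

Replace each wait by a fine sawtooth of slopes $\pm1$. Each turn away from the rims is an ideal transfer $z\mapsto z+\gamma(u+t)$. Further ideal transfers at the start and the end set the direction of motion. Thus, for each point of a finite $\varepsilon/3$-net of $\mathbb T^2$, some finite sequence of ideal transfers ends within $\varepsilon/3$ of that point.

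Replace the transfer times in each sequence by disjoint windows of small fixed length, in the same order. Every satellite has, in each window, a partner in the corresponding strip (4) with $\delta=\delta_N$. For random shells this holds w.h.p., since each failure has probability at most $e^{-cN\delta_N}$. For Walker shells it follows from (9) below with $\xi=0$, applied to a subarc that avoids $\frac\pi2\mathbb Z$.

The map $(z,t,s)\mapsto z+\gamma(u+t)+(s,0)$ is continuous. For small enough windows and large $N$, each actual journey therefore ends within $\varepsilon/3$ of its ideal endpoint, and at most $\eta$ later. $\blacksquare$

## Appendix C: Proof of Proposition 3

### A. Ladders

For a target $z_0=(\Omega,u)$, choose
$$w\in u+t_0+[\eta/3,\,2\eta/3],\qquad \operatorname{dist}(w,\tfrac\pi2\mathbb Z)\ge\eta/10.$$
A fixed finite set of values $w$ serves all targets. Given $\tau_j>0$ with $\sum_j\tau_j\le\eta/25$, define
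$$w_1=w,\qquad w_{j+1}=\pi-w_j,\qquad I_j=w_j-[\tau_j,2\tau_j].$$
A *ladder* is a sequence of satellites $z_0,\dots,z_k$ with $z_j-z_{j-1}\in S(I_j,\delta_j)$.

When $z_{j-1}$ meets $z_j$, their arguments are $w_j-h_j$ and $w_{j+1}+h_j$, for some $h_j\in[\tau_j,2\tau_j]$. Hence $z_j$ meets $z_{j+1}$ exactly $h_j+h_{j+1}$ earlier. A ladder thus gives a journey from $z_k$ to $z_0$ within $[t_0,t_0+\eta]$, with transfer lengths at most $\delta_j$.

The arcs $I_j$ stay at least $\eta/50$ from $\frac\pi2\mathbb Z$. We claim that, for $S=S(I_j,\delta)$,
$$\operatorname{area}\big((z+S)\cap(z'+S)\big)\le\frac{C\delta^2}{\operatorname{dist}(z,z')}.\tag{7}$$
Indeed, $S$ has the form $|\Omega-H(u)|\le\delta$ over an interval on which $|H'|\le C$ and $|H''|\ge c$. Put $z'-z=(a,b)$. An intersection requires $|H(u)-H(u-b)-a|\le2\delta$. The function inside the absolute value has a derivative of constant sign and magnitude at least $c|b|$. So $u$ ranges over a set of length at most $C\delta/|b|$. An intersection also requires $|a|\le C|b|+2\delta$. These facts prove (7) when $\operatorname{dist}(z,z')\ge C\delta$, and otherwise it is trivial.

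### B. Random Shells

Chernoff bounds over polynomial-size nets give the following facts w.h.p.

- Every ball of radius $\rho$ contains at most $C(N\rho^2+\log N)$ occupied slots.
- Every translate of $-S(I,\delta_N)$ contains at most $CN\delta_N$ occupied slots.

Let $G=2\lceil\log_2N\rceil$. Use $G$ ladder steps with $\tau_j=\tau=\varepsilon/G$ and $\delta_j=\delta=N^{-1}\log^5N$, where $\varepsilon\le\eta/100$. Follow them by two steps with $\tau_j=\eta/100$ and $\delta_j=\delta_N$.

Without the offsets $(s,0)$, the last two steps have total displacement $\gamma(w-h)-\gamma(w+h')$. This is a local diffeomorphism of $(h,h')$, because $\lambda'$ is strictly monotone between the two arguments. The middle thirds of the two parameter intervals therefore produce every displacement in some fixed ball $B(d_w,\varepsilon_1)$.

The first $G$ steps have total displacement $O(\varepsilon)$, since the terms $\gamma(w_j)$ cancel in pairs. Choose $\varepsilon$ to be a sufficiently small multiple of $\varepsilon_1$. It suffices to find a ladder from $z_0$ to every satellite $z'\in B(z_0+d_w,\varepsilon)$.

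Condition on $z_0$ and $z'$. Divide the other satellites into $G$ pools of size $\Theta(N/G)$ and one pool of size $\Theta(N)$. Put $n_*=\lfloor N/\log^{10}N\rfloor$.

Let $\mathcal A$ be a set of at most $n_*$ satellites. For $k\ge C\log N$, the $k$-th nearest slot to any member is at distance at least $c\sqrt{k/N}$. By (7), the overlaps of that member's strip with all the strips of $\mathcal A$, including its own, sum to at most
$$C\big(\delta\tau\log N+\delta^2\sqrt{N|\mathcal A|}\big)\le C\delta.$$
The Cauchy–Schwarz inequality gives
$$\operatorname{area}\big(\mathcal A+S(I_j,\delta)\big)\ge c|\mathcal A|\delta\tau^2\ge\frac{c|\mathcal A|\log^3N}{N}.\tag{8}$$

Start with $\mathcal A_0=\{z_0\}$ and expose the pools in order. Whenever (8) holds for $\mathcal A_{j-1}$, pool $j$ has in expectation at least $c|\mathcal A_{j-1}|\log^2N$ members in that union. Except with probability $e^{-c\log^2N}$, we can select $\min(2|\mathcal A_{j-1}|,n_*)$ of them as $\mathcal A_j$. We obtain $|\mathcal A_G|=n_*$.

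For each $a\in\mathcal A_G$ we have $z'-a\in B(d_w,\varepsilon_1)$. The central curves of the strips
$$a+S(I_{G+1},\delta_N)\quad\text{and}\quad z'-S(I_{G+2},\delta_N)$$
therefore meet away from their ends. The strips intersect in area at least $c\delta_N^2$. No point belongs to more than $CN\delta_N$ of these intersections, so their union has area at least $cn_*\delta_N/N\ge cN^{-1}\log^2N$.

The last pool has a member in this union except with probability $e^{-c\log^2N}$. That member completes the ladder. A union bound over pairs of satellites finishes the proof.

### C. Walker Shells

We use the classical Poisson summation method for lattice points near a curve [14]. Fix an integer $k\ge1/\chi$, and take $k$ steps with $\tau_j=\eta/(25k)$ and $\delta_j=\delta=\delta_N$.

Let $\mu_j$ be the law of $\gamma(V_j)$, where $V_j$ has a smooth density supported in $I_j$. Let $\phi_j$ be the density of $\gamma(V_j)+(\delta U,0)$ with respect to normalized area. Here $U$ is independent of $V_j$ and has a smooth density supported in $[-1,1]$.

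For a smooth compactly supported density on an arc of nonvanishing curvature, the Fourier transform is $O(|\xi|^{-1/2})$. It decays faster than any power in closed cones containing no normal to the arc [13]. In our case all normals satisfy $|\xi_2|\le|\xi_1|/\kappa$, and the offset contributes a rapidly decaying function of $\delta\xi_1$. Hence
$$|\hat\phi_j(\xi)|\le C(1+|\xi|)^{-1/2}(1+\delta|\xi|)^{-3}.$$

Let $\nu_j$ give mass $\phi_j(g)/N$ to each $g\in\Lambda$. The dual lattice $\Lambda^\perp\subset\mathbb Z^2$ is the lift of $\Lambda$, rotated by a right angle and scaled by $N/(2\pi)$. It is therefore $c\sqrt N$-separated. If $\xi$ is shortest in its class modulo $\Lambda^\perp$, Poisson summation and comparison with an integral give
$$\hat\nu_j(\xi)=\sum_{\zeta\in\Lambda^\perp}\hat\phi_j(\xi+\zeta)=\hat\phi_j(\xi)+O\Big(\frac{\delta^{-3/2}}N\Big)=\hat\phi_j(\xi)+O(N^{-3\chi/2}).\tag{9}$$

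Fourier inversion on $\Lambda$ yields
$$N(\nu_1*\cdots*\nu_k)(\{g\})=\sum_{\xi\in\mathbb Z^2/\Lambda^\perp}e^{i\xi\cdot g}\prod_{j=1}^k\hat\nu_j(\xi).$$
Each of the $N$ terms is at most $C(1+|\xi|)^{-k/2}+CN^{-3/2}$ in modulus. For fixed $\xi$, we have $\hat\nu_j(\xi)\to\hat\mu_j(\xi)$. Since $k>4$, the sum converges uniformly to the continuous density of $\mu_1*\cdots*\mu_k$.

That density is bounded below by a positive constant on some ball $B(d_w,\varepsilon)$. For large $N$, every $g\in\Lambda$ in this ball is thus a sum of elements $g_j\in\Lambda\cap S(I_j,\delta)$. The partial sums give a ladder from $z_0$ to $z_0+g$. $\blacksquare$

## Appendix D: Proof of Proposition 4

On the assumed event, each satellite has a *reserve journey* of energy at most $CN^{-\alpha}\log^{12\alpha+1}N$. Put $J=\lceil(12\alpha+1)\log_2\log N\rceil$. Choose disjoint pools $\mathcal P_1,\dots,\mathcal P_J$ of sizes $m_j=\lfloor N/(4j^2)\rfloor$. They contain fewer than $N/2$ satellites in total.

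We first inform the satellites outside the pools, treating separately each of the finitely many values $w$ of Appendix C. Use ladders with $\tau_j=\eta/(50j^2)$. For $j\ge2$, choose $\delta_j=\Theta(j^4/N)$ so that a translate of $S_j=S(I_j,\delta_j)$ contains exactly two members of $\mathcal P_j$ in expectation.

Declare each member of $\mathcal P_J$ *live* independently with probability $2^{-J}$, and inform the live ones by their reserve journeys. For $j\ge2$, declare $z\in\mathcal P_{j-1}$ live if $z+S_j$ contains a live member of $\mathcal P_j$, and assign it a transfer from one such member. By induction and a union bound, a member of $\mathcal P_j$ is live with probability at most $2^{-j}$, whatever its slot. The expected energy so far is at most
$$CN^{1-\alpha}+\sum_{j<J}m_j2^{-j}\delta_{j+1}^\alpha=O(N^{1-\alpha}).$$

For a target $z$ outside the pools and $0<K\le\log^2N$, we claim that
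$$\Pr\big(z+S(I_1,K/N)\text{ contains no live member of }\mathcal P_1\big)\le e^{-cK}+N^{-c}.\tag{10}$$
To prove this, expose successively
$$\mathcal Z_1=\mathcal P_1\cap(z+S(I_1,K/N)),\qquad \mathcal Z_j=\mathcal P_j\cap(\mathcal Z_{j-1}+S_j).$$
The event in (10) says that $\mathcal Z_J$ has no live member.

Call $\mathcal Z_j$ *sparse* if it has at most $N^{1/100}$ members, pairwise at least $N^{-1/2}$ apart. Its expected size is polylogarithmic. A ball of radius $N^{-1/2}$ meets a strip with offset bound $\delta$ in area $O(\delta N^{-1/2})$. So, given that the preceding set is sparse, the expected number of close pairs is at most $N^{-1/2+1/50+o(1)}$. By Markov's inequality, all the sets are sparse except with probability $N^{-c}$.

If $\mathcal Z_{j-1}$ is sparse, (7) shows that its strips have union area at least $(1-N^{-1/3})$ times the sum of their areas. The binomial generating function then gives
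$$\mathbb E\big[e^{-q_j|\mathcal Z_j|}\mid\mathcal P_1,\dots,\mathcal P_{j-1}\big]\le e^{-q_{j-1}|\mathcal Z_{j-1}|},$$
where $q_J=2^{-J}$ and $q_{j-1}=2(1-N^{-1/3})(1-e^{-q_j})$. We have $q_j\le2^{-j}$, and hence
$$q_{j-1}\ge2q_j(1-N^{-1/3})(1-2^{-j}).$$
It follows that $q_1\ge c$. The probability in (10) is at most $\mathbb E e^{-q_J|\mathcal Z_J|}$, and therefore at most $\mathbb E e^{-q_1|\mathcal Z_1|}+N^{-c}$. This proves (10).

Each target uses the live member of $\mathcal P_1$ with the smallest offset. If that offset exceeds $N^{-1}\log^2N$, or there is no such member, it uses its reserve journey. By (10), the expected cost per target is $O(N^{-\alpha})$. Of the ladder transfers, we retain only those on the targets' ladders, all of which occur within $[t_0,t_0+\eta]$.

During $[t_0+\eta,t_0+2\eta]$, each pool member receives the model at its closest approach to the satellites outside the pools. By (6), this also costs $O(N^{1-\alpha})$ in expectation. Markov's inequality completes the proof. $\blacksquare$

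## Appendix E: Proof of Proposition 5

We count paths as in the theory of greedy lattice animals [15]. Draw each transfer as a chord. The journey then becomes a curve in space-time $\mathbb R^4$ of length at most $(2A+1)W$.

Sample the curve from its end at arclength spacing $r$, and round to $r\mathbb Z^4$. After padding, this gives a sequence of $k=\lceil(2A+2)W/r\rceil$ grid points whose $3r$-neighborhood contains the curve. The first point has $O(k^4)$ possible values, and each later point has $O(1)$. There are thus at most $C^k$ sequences.

By (3), a random satellite passes through $Z$ within distance $3r$ of a given grid point with probability at most $C/N$. For a fixed sequence, the number of satellites doing so at one or more of its points is binomial with mean at most $Ck$. It exceeds $C'k$ with probability at most $(eC/C')^{C'k}$. For large $C'$, summing over all sequences and all $k\ge s/r$ gives at most $e^{-s/r}$.

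In a balanced Walker shell, take the second choice of $(r,Z)$. The slots passing near a grid point lie in two balls of radius $O(r)$. Only $O(1)$ of them are occupied, so the bound $C'k$ holds deterministically.

The receivers on the journey are distinct. Hence it has $n\le C'k\le W/(cr)$ transfers. By convexity, their energy is at least $W^\alpha/n^{\alpha-1}\ge s(cr)^{\alpha-1}$. $\blacksquare$

## Appendix F: Proofs of Theorem 1 and Corollary 1

We may assume that $\eta$ is small.

### A. Upper Bounds

Proposition 1, Markov's inequality and monotonicity give the first regime.

For the second regime, put $r=N^{-2/3}$ and place $O(1/r)$ waypoints on the upper rim with spacing at most $r$. At time zero, link the satellites nearest in space to consecutive waypoints, and take one as the root. By (3), the expected energy is $O(r^{\alpha-1})$, and condition (a) of Proposition 2 holds w.h.p. Propositions 2 and 3, with $\eta/2$ in place of $\eta$, finish the dispatch by time $\pi+\eta$. After pruning to a tree, the additional energy is at most $N\delta_N^\alpha=o(r^{\alpha-1})$.

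For the third regime, take as root the satellite whose slot is nearest to $(0,0)$. Apply Propositions 2(b), 3 and 4 with $\eta/4$ in place of $\eta$.

### B. Lower Bound for Small Deadlines

Put $r=N^{-1/2}$ and suppose $mr\le D\le D_0$, where $m$ is a large constant and $D_0$ a small one. Choose $\Theta(D^{-2})$ disjoint balls of radius $10D$ in the zone $|y|\le\pi/4$.

Call a ball *good* if some satellite is within $D$ of its center at time $D$, and Proposition 5 holds at its center with $s=D$ and $A=1$. A ball fails to be good with probability at most $e^{-cm^2}+e^{-m}$. By Markov's inequality, at least half are good with probability as close to one as desired.

Take a good ball that does not contain the root at time zero. Follow the tree journey to its central satellite from the last entry into the ball. If the entry is a transfer longer than $D$, that transfer costs at least $D^\alpha\ge Dr^{\alpha-1}$. Otherwise the later transfers have total length at least $7D$, because rides cover distance at most $D$. Proposition 5 then gives energy at least $cDr^{\alpha-1}$.

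All transfers counted have their receivers in this ball, so none is counted twice. Summing gives $E_N(D)\ge cr^{\alpha-1}/D$. Monotonicity covers $D<mr$.

### C. Lower Bound Below Half an Orbit

For the rest of the first regime, it suffices to take $D=\pi-\eta$. Write $y^\beta$ for the height clipped to $[-\beta,\beta]$. For $\beta\le\beta_0<\pi/2$, this is a Lipschitz function of position, with a constant $C_0$ depending only on $\beta_0$ and $\iota$.

Take $\beta=\beta_0=\pi/2-\eta/4$ and $Z=\{|y|\le\pi/2-\eta/8\}$, and let $s$ be a small constant. W.h.p. the positions at time $D$ are $s$-dense in the band. For any root, of initial height $y_0$, consider the tree journey to a satellite that ends within $s$ of the antipode of the root's initial position. That antipode has height $-y_0$. We may assume that no transfer is longer than $s$, since otherwise the bound is immediate.

If the journey stays in $|y|<\beta$, its rides cover spherical distance at most $\pi-\eta$. Its transfers then have total length at least $\eta/2$.

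If it visits both $y\ge\beta$ and $y\le-\beta$, select a minimal piece passing from one region to the other. If it visits only one of them, select the piece before its first visit and the piece after its last. The nonempty selected pieces stay in $Z$. Along them, $y^\beta$ changes by a total of at least
$$2\beta-C_0s=D+\eta/2-C_0s.$$
Rides account for at most $D$. Hence one piece has transfer length at least $\eta/(8C_0)$.

In every case, Proposition 5 with constant $s$ and $As\ge\pi$ applies. It gives energy at least $cN^{-(\alpha-1)/2}$ and a transfer of length at least $cN^{-1/2}$.

### D. Lower Bound Below $D_*$

Take $D=D_*-\eta\ge\pi$. The interval
$$\mathcal I=[\kappa D,\ \pi+(D-\pi)/\kappa]$$
has length $2\pi-2\theta$, where $\theta=\eta(1/\kappa-\kappa)/2>0$.

Let the root start at $(L_0,y_0)$. Choose $L_1$ at distance $\theta$ from $L_0+\mathcal I$ modulo $2\pi$. Consider the tree journey to a satellite ending within $s$ of $(L_1,-y_0)$. We claim that, for a small constant $s$, its transfers have total length greater than $s$.

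Suppose otherwise. Let $T(\beta)$ be the time that the journey spends in $|y|<\beta$. Fix $\beta_0<\pi/2$ and let $\beta\le\beta_0$. If the journey never leaves that zone, then $T(\beta)=D\ge2\beta$. If it does leave, $y^\beta$ moves from $y_0^\beta$ to $\pm\beta$, and then to within $C_0s$ of $-y_0^\beta$. Its total variation is at least $2\beta-C_0s$, of which transfers supply at most $C_0s$. In either case,
$$T(\beta)\ge2\beta-2C_0s.$$

On $[0,\pi/2]$ we have $\lambda''\ge0$. Moreover,
$$\int_0^D\lambda'(y(t))\,dt=\frac D\kappa-\int_0^{\pi/2}\lambda''(\beta)T(\beta)\,d\beta,\qquad\int_0^{\pi/2}2\beta\lambda''(\beta)\,d\beta=\frac\pi\kappa-\pi.$$
Choose $\beta_0$ close to $\pi/2$, and then choose $s$ small. The longitude gained on rides is then at most $\pi+(D-\pi)/\kappa+\theta/2$. It is also at least $\kappa D$. Transfers change the longitude by at most $Cs$.

The final longitude is therefore within $\theta/2+Cs$ of $L_0+\mathcal I$. It is also within $Cs$ of $L_1$, a contradiction for small $s$. This proves the claim. Proposition 5 with $r=N^{-2/3}$ now gives energy at least $cN^{-2(\alpha-1)/3}$ w.h.p., simultaneously for all roots.

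### E. Lower Bound for Every Deadline

For fixed $a$, the expression in the first square of (5) is a sinusoid in $b/2$ with amplitude at least $\kappa$. Two random satellites therefore ever come within distance $\rho$ with probability at most $C\rho$.

By a union bound and Markov's inequality, with probability at least $1-C\varepsilon$, at least half the satellites never come within $\varepsilon/N$ of another. Each of them other than the root must receive a transfer. Thus
$$E_N(D)\ge(N/2-1)(\varepsilon/N)^\alpha$$
for every $D$. This completes the proof of Theorem 1. $\blacksquare$

### F. Forests

For fixed $D>0$, take $\eta=\min(D,1)/3$ and the corresponding $\varepsilon$ of Proposition 3. W.h.p. a bounded number of occupied slots form an $\varepsilon$-dense set. Use them as roots and apply Propositions 3 and 4. For $D=0$, use Proposition 1.

The lower bounds in parts B and E remain valid with boundedly many roots, since only boundedly many balls or satellites must be excluded. This proves Corollary 1. $\blacksquare$

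## Appendix G: Proof of Theorem 2

Parts B and C of Appendix F use only Proposition 5 with $r=N^{-1/2}$ and the presence of satellites near prescribed points. Both hold deterministically in a balanced Walker shell. This proves statement 1. Statement 3 follows from Propositions 2(b) and 3.

For statement 2, inform an $\varepsilon$-dense set of slots at time zero along boundedly many waypoint chains. Each chain has $O(\sqrt N)$ links of length $O(N^{-1/2})$, so the total cost is $O(N^{-1/2})$. By Proposition 3, any satellite can then be reached by time $\eta$ with $O(1)$ short transfers. Reaching all of them costs $O(N\delta_N^2)=O(N^{-1/3+2\chi})$.

For the longer deadline, we serve most satellites at the rims. The lift of $\Lambda$ has covolume $4\pi^2/N$. By Minkowski's convex body theorem, it contains a nonzero vector $g=(a,b)$ with
$$|b|\le CN^{-1/4},\qquad|\kappa a+b|\le CN^{-3/4}.$$
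Balance excludes $b=0$ for large $N$, so we may take $b<0$. The expression in the first square of (5) equals $(\kappa a+b)/2+O(|g|^3)=O(N^{-3/4})$. Thus $z-g$ and $z$ are within distance $O(N^{-3/4})$ whenever their mean argument is $\pi/2$ modulo $\pi$.

Let $t(z)$ be the unique such time in $[\eta,\eta+\pi)$. If $t(z)\ge\eta+|b|$, then $t(z-g)=t(z)-|b|$, and we let $z$ receive the model from $z-g$ at time $t(z)$.

The remaining satellites have $u$ in two intervals of length $|b|$. By balance, there are $O(N|b|+\sqrt N)=O(N^{3/4})$ of them. Inform these by time $\eta$ as above. Induction in the order of $t(z)$ shows that every sender is informed in time. The total energy is
$$O\big(N^{-1/2}+N^{3/4}\delta_N^2+N\cdot N^{-3/2}\big)=O(N^{-1/2}),$$
because $\chi\le1/24$. $\blacksquare$
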